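# Acceleration under Arbitrary Bounded Learning Rates: The Optimal Momentum for Adam-Type Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified Adam framework (UAdam) multiplies a momentum by an adaptive learning rate that is only known to lie between two bounds with ratio $K$. We determine how much acceleration is possible under this assumption on smooth strongly convex problems with condition number $\kappa$. For every fixed $K>1$, heavy ball momentum, Nesterov momentum and all their interpolations need $\Omega(\kappa)$ iterations in the worst case. In contrast, a power-law mixture of $\mathcal O(\ln^2\kappa)$ moving averages needs only $\tilde{\mathcal O}(\kappa^{\gamma})$ iterations for every learning rate rule, where
$$\gamma=\frac{\pi}{2\pi-2\arctan\sqrt K}\in\left(\tfrac23,1\right).$$
When matrix learning rates are allowed, no linear time-invariant momentum has a smaller exponent. The same bounds hold for gradients with any constant relative error $\delta<1$, a regime in which earlier guarantees were of order $\kappa$.

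## 1. Introduction

Adam-type algorithms for the problem $\min_{x\in\mathbb R^d}f(x)$ have two components: a momentum $\bar m_t$, formed from the gradients $g_1,\dots,g_t$, and an adaptive learning rate $\eta_t$. Jiang et al. [1] collected many such algorithms in the scheme
$$
\text{UAdam:}\quad
\begin{cases}
m_t=\beta m_{t-1}+(1-\beta)g_t,\\
\bar m_t=m_t-\tilde\lambda(m_t-g_t),\\
x_{t+1}=x_t-\eta_t\bar m_t,
\end{cases}\tag{1}
$$
where $\beta\in[0,1)$ and $\tilde\lambda\in[0,1]$. The choices $\tilde\lambda=0$ and $\tilde\lambda=1-\beta$ give heavy ball and Nesterov momentum. Like Guo et al. [2], they ask only that the learning rates stay in an interval $[\eta_l,\eta_u]$, so one proof serves many second-moment rules.

Their $\mathcal O(1/T)$ bound has the same order for every choice of $\tilde\lambda$, and on smooth non-convex problems this order cannot be improved [3]. The classical benefit of momentum appears on strongly convex problems, where it lowers the complexity from $\kappa$ to $\sqrt\kappa$ [4]. This leads to the question studied here: *can a momentum accelerate whatever bounded learning rate is applied to it, and by how much?*

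### 1.1. Related work

Accelerated adaptive methods are known for particular learning rate rules, such as those of AdaGrad type [5, 6]; see also [7]. These methods couple the momentum with the rule, and their proofs use its structure.

The closest results concern gradients with relative error $\delta$. Gradient descent tolerates every $\delta<1$ (see [8] for a recent analysis), while accelerated methods are more fragile [9, 10, 11]. The best guarantees we know retain the order $\sqrt\kappa$ for $\delta\lesssim\kappa^{-1/2}$ [12] and degrade as $\sqrt\kappa+\delta\kappa$ [13]. They give no acceleration for constant $\delta$.

Mixtures of moving averages appear in AggMo [14] and AdEMAMix [15]. The use of a fractional integrator to maintain a phase margin goes back to Bode [16], and Yarotsky [17] used power-law memory to accelerate stochastic gradient descent on quadratics.

Our upper bound uses Zames–Falb multipliers [18], their weighted forms [9, 19], and the continuation argument of [20]. Our lower bound uses convex interpolation [21], the duality between periodic orbits and multipliers [22, 23], and gain–phase integrals in the spirit of [16]. The new step is to optimize over the momentum and the multiplier together, which yields the exponent $\gamma$.

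**Table 1.** Iterations per constant-factor reduction of the error.

| Method | Perturbation | Complexity |
|---|---|---|
| Nesterov [4] | none | $\mathcal O(\sqrt\kappa)$ |
| Inexact accelerated methods [12, 13] | small relative error $\delta$ | $\mathcal O(\sqrt\kappa+\delta\kappa)$ |
| Scheme (1), Theorem 4.3 | scalar rates, any $K>1$ | $\Omega(\kappa)$ |
| **Algorithm 1**, Theorem 4.1 | any $K$, or any $\delta<1$ | $\tilde{\mathcal O}(\kappa^\gamma)$ |
| Any momentum filter, Theorem 4.2 | matrix rates, or relative error | $\tilde\Omega(\kappa^\gamma)$ |

### 1.2. Contributions

- We give an explicit momentum that accelerates UAdam for every bounded learning rate rule. Its guarantee also covers biased gradient errors.
- We prove a lower bound that matches up to logarithms. The optimal exponent is $1/2$ at $K=1$, tends to $2/3$ as $K\downarrow1$, and equals $3/4$ at $K=3$.
- We show that long memory is necessary. The momentum in (1) does not accelerate, and neither does any fixed number of buffers.

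Section 2 states the assumptions and Section 3 defines the algorithms. Section 4 contains the results, and Section 5 discusses their scope.

## 2. Preliminaries

**Notations.** For complex vectors, $\langle a,b\rangle=\bar a^{\mathsf T}b$. We write $\oint\psi=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(e^{i\omega})\,d\omega$. Powers, logarithms and arguments are principal.

For $0<\rho<1$, the space $\ell^2_\rho$ consists of sequences with $\|x\|_\rho^2=\sum_{t\in\mathbb Z}\rho^{-2t}\|x_t\|^2<\infty$. The sum over $t\le T$ defines $\|x\|_{\rho,T}^2$. The transform $\hat x(\zeta)=\sum_t\rho^{-t}x_t\zeta^t$ satisfies $\|x\|^2_\rho=\oint\|\hat x\|^2$.

**Assumption 2.1.** The function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient. We put $\kappa=L/\mu$ and translate the minimizer to $0$.

**Assumption 2.2.** Each $\eta_t$ is a symmetric matrix with $\eta_lI\preceq\eta_t\preceq\eta_uI$, where $K=\eta_u/\eta_l>1$.

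A constant factor can be moved into the momentum, so we normalize $\eta_l\eta_u=1$. Define
$$\delta=\frac{K-1}{K+1},\qquad\theta=\arcsin\delta,\qquad\gamma=\frac{2\pi}{3\pi-2\theta}.$$
This is the exponent in the abstract, since $\theta=2\arctan\sqrt K-\pi/2$. The positive constants $c,C$, and those in $\mathcal O(\cdot)$, depend only on $K$. Throughout, $\kappa$ exceeds a threshold depending only on $K$.

**Remark 2.1.** The rate $\eta_t$ may depend arbitrarily on the data, including $g_t$. Diagonal matrices give the assumption of [1]. It holds for AdaBound, and for the Adam and AMSGrad rules with $K=1+G/\epsilon$ when $\|g_t\|_\infty\le G$ and $\epsilon$ is the offset.

## 3. Adaptive algorithms with general momentum

### 3.1. Momentum filters

A *momentum filter* is a real rational function $\Phi(q)=\sum_{j\ge0}\phi_jq^j$ with $\phi_0\ne0$. It acts by $(\Phi g)_t=\sum_j\phi_jg_{t-j}$, where $g_t=0$ for $t\le0$. A filter of degree $n$ is computed with $n$ linear buffers initialized at zero. The momentum in (1) has degree at most one.

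We consider two placements of the learning rate:
$$\text{outer: }\ x_{t+1}=x_t-\eta_t(\Phi g)_t,\qquad\quad\text{inner: }\ x_{t+1}=x_t-(\Phi(\eta g))_t.$$
UAdam uses the outer placement. The inner placement describes gradients with relative error. The filter is not told $\eta_t$, so it cannot simply undo the adaptation.

For either placement with exact gradients, let $\rho_*(\Phi)$ be the supremum of $\limsup_t\|x_t\|^{1/t}$ over all dimensions, initial points, functions and learning rates satisfying Assumptions 2.1 and 2.2. The complexity of $\Phi$ is
$$N(\Phi)=\frac1{1-\rho_*(\Phi)},$$
with $N(\Phi)=\infty$ if $\rho_*(\Phi)\ge1$.

### 3.2. UAdam with power-law momentum

Set
$$\varepsilon=\frac1{\ln\kappa},\qquad\theta_1=\theta+\varepsilon,\qquad\nu=\frac12-\frac{\theta+2\varepsilon}{\pi},\qquad\chi=\frac{\nu\varepsilon^\nu\cos\theta_1}{16},$$
$$\alpha=\frac\chi L,\qquad a=\left(\frac{\chi^2}{\kappa}\right)^{1/(1+\nu)},\qquad\rho=1-a,\qquad\varepsilon'=\frac{\varepsilon\delta}{9\sqrt K}.$$
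Since $1/(1+\nu)=\gamma+\mathcal O(\varepsilon)$ and $2\nu/(1+\nu)\le2/3$,
$$1/a\le C\kappa^\gamma(\ln\kappa)^{2/3}.\tag{2}$$

Let $b_j=(1-a(1+\varepsilon')^j)/\rho$, and let $n=\mathcal O(\ln^2\kappa)$ be the first index with $b_n\le0$. For $U\sim\mathrm{Beta}(\nu,1-\nu)$ and $0\le j<n$, define
$$\beta_j=\rho^2b_j,\qquad w_j=\frac{\alpha\,\mathbb P(b_{j+1}<U\le b_j)}{1-\beta_j}.$$

> **Algorithm 1: UAdam with power-law momentum**
>
> **Initialize** $x_1\in\mathbb R^d$ and $m_0^{(j)}=0$ for $0\le j<n$.
>
> **For** $t=1,2,\dots$:
> 1. Evaluate a gradient $g_t$ at $x_t$.
> 2. Set $m_t^{(j)}=\beta_jm_{t-1}^{(j)}+(1-\beta_j)g_t$ for each $j$.
> 3. Set $\bar m_t=\sum_jw_jm_t^{(j)}$.
> 4. Choose $\eta_t$ by any rule satisfying Assumption 2.2.
> 5. Set $x_{t+1}=x_t-\eta_t\bar m_t$.

## 4. Main results

### 4.1. Technical lemmas

Define
$$J(m,y)=2\operatorname{Re}\langle m,y\rangle-\cos\theta\,(\|m\|^2+\|y\|^2),$$
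and let $J_1$ be the same form with $\theta_1$ in place of $\theta$. To a pair $(x,g)$ we always associate
$$u=g-\mu x,\qquad v=x-g/L.$$

**Lemma 4.1.** Real vectors $m,y$ satisfy $y=\eta m$ for some $\eta$ as in Assumption 2.2 if and only if $J(m,y)\ge0$.

*Proof.* The admissible matrices are $(I+\delta E)/\cos\theta$ with $E$ symmetric and $\|E\|\le1$. The vectors $Em$ fill the ball of radius $\|m\|$, as multiples of reflections show. Finally,
$$\cos\theta\,J(m,y)=\delta^2\|m\|^2-\|y\cos\theta-m\|^2.\qquad∎$$

The next lemma is the interpolation criterion of [21], in a form that allows infinitely many points.

**Lemma 4.2.** Let the family $(x_t,g_t)$ contain $(x_*,g_*)=(0,0)$. If $g_t=\nabla f(x_t)$ for an $f$ satisfying Assumption 2.1, there are numbers $h_t$ with $h_*=0$ and
$$h_i\ge h_t+\langle u_t,v_i-v_t\rangle\quad\text{for all }i,t.\tag{3}$$
For a bounded family, the converse holds.

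*Proof.* Put $L'=L-\mu$ and $v_t'=x_t-u_t/L'=(L/L')v_t$. Rescaling $h$ lets us replace $v$ by $v'$ in (3).

The function $\tilde f=f-f(0)-\frac\mu2\|\cdot\|^2$ is convex and $L'$-smooth. With $h_t=\tilde f(x_t)-\|u_t\|^2/(2L')$, condition (3) is the standard inequality
$$\tilde f(x_i)\ge\tilde f(x_t)+\langle u_t,x_i-x_t\rangle+\|u_i-u_t\|^2/(2L').$$

Conversely, $h(z)=\sup_t[h_t+\langle u_t,z-v'_t\rangle]$ is finite and convex, and $u_t\in\partial h(v_t')$. The function
$$f(x)=\tfrac\mu2\|x\|^2+\min_z\left[h(z)+\tfrac{L'}2\|x-z\|^2\right]$$
satisfies Assumption 2.1 and has $\nabla f(x_t)=g_t$. ∎

In the rest of this subsection and the next, the parameters are those of Section 3.2, and $s=1-\rho\zeta$.

**Lemma 4.3.** Let $x\in\ell^2_\rho$ and $g_t=\nabla f(x_t)$. For both $M=s^{1-\nu}$ and $M=|s|^{2\nu}s^{1-\nu}$,
$$\oint\operatorname{Re}\langle\hat u,M\hat v\rangle\ge0.$$

*Proof.* For $0<b<1$, we have $(1-z)^b=1-\sum_{j\ge1}c_jz^j$, where the $c_j$ are positive, decreasing and sum to one. On the unit circle, the second multiplier equals $(1-\rho\zeta)(1-\rho/\zeta)^\nu$. Hence both multipliers have expansions $\sum_jM_j\zeta^j$ with $M_j\le0$ for $j\ne0$. These expansions converge absolutely at $\zeta=\rho^{\pm1}$, with nonnegative values.

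Put $h_t^*=\langle u_t,v_t\rangle-h_t$. By (3), $h_t\ge0$, $h_t^*\ge0$, and $\langle u_t,v_i\rangle\le h_t^*+h_i$, with equality for $i=t$. By Parseval's identity, the integral equals
$$\sum_{t,j}M_j\rho^{j-2t}\langle u_t,v_{t-j}\rangle\ \ge\ M(\rho)\sum_t\rho^{-2t}h^*_t+M(1/\rho)\sum_t\rho^{-2t}h_t\ \ge\ 0.\qquad∎$$

**Lemma 4.4.** Let $\Phi_0(q)=\alpha(1-\rho^2q)^{-\nu}$. On $|q|\le1/\rho$, the filter of Algorithm 1 satisfies
$$\Phi=\Phi_0(1+E),\qquad|E|\le\frac{\varepsilon\delta}{6\sqrt K}.$$

*Proof.* Put $z=\rho^2q$, so $|z|\le\rho$. The moments of the beta distribution give $(1-z)^{-\nu}=\mathbb E(1-Uz)^{-1}$. The function $\Phi/\alpha$ is the same expectation with $U$ rounded up to the nearest $b_j$.

For $b_{j+1}<U\le b_j$,
$$(b_j-U)|z|\le\varepsilon'(1-\rho b_j)\le\varepsilon'|1-b_jz|.$$
Rounding therefore changes $(1-Uz)^{-1}$ by at most $\varepsilon'|1-Uz|^{-1}$. For fixed $z$, all values of $(1-Uz)^{-1}$ lie in one quadrant, so $\mathbb E|1-Uz|^{-1}\le\sqrt2\,|1-z|^{-\nu}$. Thus $|E|\le\sqrt2\varepsilon'$. ∎

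The following inequality determines the order $\nu$ of the momentum.

**Lemma 4.5.** Let $|\zeta|=1$ and $x,g\in\mathbb C^d$. With $m=\alpha s^{-\nu}g$ and $y=\bar sx$,
$$\alpha\operatorname{Re}\langle u,s^{1-\nu}v\rangle+\frac{J_1(m,y)}{2\sin\theta_1}\le0.\tag{4}$$

*Proof.* Since $\operatorname{Re}s>0$, we have $\operatorname{Re}s^{1-\nu}\ge\nu|s|^{1-\nu}$. Also,
$$\kappa^{-1}\|x\|\|g\|\le\tfrac12\kappa^{-1/2}\left(\mu\|x\|^2+\|g\|^2/L\right),\qquad\kappa^{-1/2}\le\nu.$$
Expanding $u$ and $v$ bounds the first term of (4) by
$$\operatorname{Re}\left(e^{2i(1-\nu)\arg s}\langle m,y\rangle\right)-\tfrac12A\|y\|^2-\tfrac12B\|m\|^2,$$
where
$$A=\frac\nu\chi\left(\frac a{|s|}\right)^{1+\nu},\qquad B=\frac\nu\chi|s|^{1+\nu}.$$

Put $\psi=\pi-2(1-\nu)|\arg s|$ and $k=1/\sin\theta_1$. By the Cauchy–Schwarz inequality, it suffices to prove
$$|k-e^{i\psi}|^2\le(k\cos\theta_1+A)(k\cos\theta_1+B).$$
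The left side is $k^2\cos^2\theta_1+2k(\sin\theta_1-\cos\psi)$. So it is enough that
$$2(\sin\theta_1-\cos\psi)\le(A+B)\cos\theta_1.\tag{5}$$

The identity $2\operatorname{Re}s=|s|^2+1-\rho^2$ gives
$$\psi\le\nu\pi+\pi\cos(\arg s)\le\nu\pi+\pi|s|+\pi a/|s|.$$
Moreover, $\sin\theta_1=\cos(\nu\pi+\varepsilon)$, and $(r-\varepsilon/2)_+\le(2/\varepsilon)^\nu r^{1+\nu}$ for $r\ge0$. The left side of (5) is therefore at most
$$2\left(\pi|s|+\frac{\pi a}{|s|}-\varepsilon\right)_+\le16\varepsilon^{-\nu}\left(|s|^{1+\nu}+(a/|s|)^{1+\nu}\right).$$
By the definition of $\chi$, this is $(A+B)\cos\theta_1$. ∎

### 4.2. Convergence analysis of power-law momentum

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, Algorithm 1 with exact gradients satisfies
$$\|x_T\|\le C\kappa\rho^T\|x_1\|,\qquad\frac1{1-\rho}\le C\kappa^\gamma(\ln\kappa)^{2/3}.$$
The same filter in the inner placement satisfies $\|x_T\|\le C\kappa^2\rho^T\|x_1\|$.

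If Algorithm 1 receives $g_t=\nabla f(x_t)+\xi_t$ with arbitrary errors $\xi_t$, then
$$\|x\|_{\rho,T}\le C\kappa\|x_1\|+\frac{C(\ln\kappa)^{3/2}}{\mu}\|\xi\|_{\rho,T}.\tag{6}$$

*Proof.* Fix the realized sequence $\eta_t$. Let $\mathcal A(x)$ be $\eta\Phi\nabla f(x)$ in the outer case and $\Phi\eta\nabla f(x)$ in the inner case. Consider
$$x_t-x_{t+1}=\mathcal A(x)_t+e_t\quad(t\ge0),\qquad x_t=0\quad(t\le0).\tag{7}$$
An initial point is represented by the input $e_0=-x_1$.

*Step 1: a bound for solutions in $\ell^2_\rho$.* Let $x\in\ell^2_\rho$ solve (7). Put $g=\nabla f(x)$ and $y_t=x_t-x_{t+1}$, so that $\hat y=\bar s\hat x$. Define
$$(m',y')=(\Phi_0g,\,y)\ \ \text{(outer)},\qquad(m',y')=(g,\,\Phi_0^{-1}y)\ \ \text{(inner)}.$$
Integrate (4), after multiplying it by $|s|^{2\nu}/\alpha^2$ in the inner case. Lemma 4.3 gives $J_1(m',y')\le0$, where the forms now use the inner product of $\ell^2_\rho$.

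Let $R^2=\|m'\|_\rho^2+\|y'\|_\rho^2$. Since $\cos\theta-\cos\theta_1\ge\varepsilon\delta$, we have $J(m',y')\le-\varepsilon\delta R^2$. Lemma 4.1 and the concavity of $J$ in its second argument yield
$$0\le J(m',\eta m')\le-\varepsilon\delta R^2+3R\|y'-\eta m'\|_\rho.$$
Hence $\|y'-\eta m'\|_\rho\ge\varepsilon\delta R/3$.

In the two cases, respectively,
$$e=y'-\eta m'-\eta Em',\qquad\Phi_0^{-1}e=y'-\eta m'-E\eta m'.$$
By Lemma 4.4 and $\|\eta_t\|\le\sqrt K$, the right side has norm at least $\varepsilon\delta R/6$. Since $a\le|s|\le2$, it follows that
$$\|x\|_\rho\le\Gamma\|e\|_\rho,\qquad\Gamma=\frac6{\varepsilon\delta a}\ \ \text{(outer)},\qquad\Gamma=\frac{6(2/a)^\nu}{\varepsilon\delta a}\ \ \text{(inner)}.\tag{8}$$

*Step 2: a reference system.* Call (7) *stable* if every finitely supported input gives a solution in $\ell_\rho^2$. For $f=\frac\mu2\|\cdot\|^2$ and $\eta_t=I$,
$$\sum_tx_tq^t=\frac{-q\sum_te_tq^t}{1-q+\mu q\Phi(q)}.$$
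We show that the denominator has no zero in $|q|\le1/\rho$. With $s=1-\rho^2q$, its product with $\rho^2s^\nu$ is
$$s^{1+\nu}+\mu\alpha-(1-\rho^2)s^\nu-\mu\alpha s+\mu\alpha(1-s)E.$$
Let $r_0=(\mu\alpha)^{1/(1+\nu)}$ and $r=\max(|s|,r_0)$. Since $|\arg s^{1+\nu}|\le3\pi/4$, the sum of the first two terms has modulus at least $r^{1+\nu}/\sqrt2$. The remaining terms have total modulus at most
$$\left(2\chi^{1/(1+\nu)}+r_0+|E|\right)r^{1+\nu}.$$
The coefficient tends to zero as $\kappa\to\infty$. The reference system is therefore stable.

*Step 3: continuation.* For $\tau\in[0,1]$, define $\mathcal A_\tau$ using the function $\tau f+(1-\tau)\frac\mu2\|\cdot\|^2$ and the rates $\tau\eta_t+(1-\tau)I$. Both assumptions remain valid. These maps are causal, and for a finite $C'$ independent of $x,T,\tau,\tau'$,
$$\|\mathcal A_\tau(x)-\mathcal A_{\tau'}(x)\|_{\rho,T}\le C'|\tau-\tau'|\,\|x\|_{\rho,T}.$$

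Suppose system $\tau$ is stable. Truncating the input and using (8) gives $\|x\|_{\rho,T}\le\Gamma\|e\|_{\rho,T}$ for every input. A solution of system $\tau'$ solves system $\tau$ with a modified input, so
$$\|x\|_{\rho,T}\le\Gamma\|e\|_{\rho,T}+\Gamma C'|\tau-\tau'|\,\|x\|_{\rho,T}.$$
Thus system $\tau'$ is stable whenever $|\tau-\tau'|\le1/(2\Gamma C')$. Finitely many such steps lead from $0$ to $1$, and the truncated bound holds for (7).

*Step 4: conclusion.* We have $\Gamma\le C\kappa$ in the outer case and $\Gamma\le C\kappa^2$ in the inner case. Together with (2), this proves the claims for exact gradients.

Errors in Algorithm 1 contribute $e_t=\eta_t(\Phi\xi)_t$ for $t\ge1$. By Lemma 4.4, this input has truncated norm at most $2\sqrt K\alpha a^{-\nu}\|\xi\|_{\rho,T}$. Since $\alpha a^{-1-\nu}=1/(\chi\mu)$, inequality (6) follows. ∎

**Remark 4.1.** Suppose $\mathbb E\|\xi_t\|^2\le D_0$, and draw $\tau\in\{1,\dots,T\}$ with probabilities proportional to $\rho^{-2t}$. Then (6) gives
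$$\mathbb E\|x_\tau\|^2\le C\kappa^2\rho^{2T}\|x_1\|^2+C(\ln\kappa)^3D_0/\mu^2.$$
Unbiasedness is not required. A constant bias already displaces the minimizer by $\sqrt{D_0}/\mu$, so this neighborhood is optimal up to logarithms for such errors.

### 4.3. Optimality of the exponent

The lower bound has two stages. Fast convergence first forces the existence of a multiplier $M$, as in Lemma 4.3. We then show that the phase and modulus required of $M$ are incompatible with an exponent below $\gamma$.

Let $\Phi$ be any momentum filter with $\rho_*(\Phi)<1$, in either placement. From now on, $\rho$ is any number in $(\rho_*(\Phi),1)$ such that $\Phi$ has no zero or pole on $|q|=1/\rho$. With $q=\zeta/\rho$, define
$$W(\zeta)=\frac{q-1}{q\Phi(q)},\qquad F=L\,\frac{W-\mu}{W-L}.$$

**Lemma 4.6.** On the closed unit disc, $|W-h|\ge c(h+|W|)$ for all $h\in[\mu,L]$. The function $F$ is analytic and nonzero there, is positive on $[-1,1]$, and satisfies
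$$|\arg F|\le\pi-c,\qquad F(0)=L,\qquad F(\rho)=\mu.$$

*Proof.* Since $J(1,1)>0$, there is $c_0>0$ such that $J(1,z)\ge0$ for $|z-1|\le c_0$. By Lemma 4.1, multiplication of any given vector in $\mathbb C=\mathbb R^2$ by such a $z$ is realized by an admissible matrix. For $f=\frac h2|x|^2$, the resulting run has generating function
$$\frac{qx_1}{1-q+hzq\Phi(q)}.$$
It has no pole in $|q|\le1/\rho$. Hence $\Phi(1)\neq0$, so $W(\rho)=0$, and $W$ omits all the discs $|W-h|\le c_0h$. Also $W(0)=\infty$.

The quantity $|\arg F|$ is the angle under which $[\mu,L]$ is seen from $W$. If it exceeded $\pi-c$, then $\operatorname{Re}W\in[\mu,L]$ and $|\operatorname{Im}W|\le\operatorname{Re}W\tan c$. This is excluded when $\tan c\le c_0$. Positivity follows because $F$ has real coefficients. ∎

Put $\Lambda=|1-\rho\zeta|^2$ in the outer case and $\Lambda=|W|^2$ in the inner case.

**Lemma 4.7.** There are $\lambda>0$ and a function $M(\zeta)=M_0-\sum_{j\in\mathbb Z\setminus\{0\}}c_j\zeta^j$, with $c_j\ge0$ and $\sum_jc_j\le M_0$, such that
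$$\operatorname{Re}(M\bar uv)+\lambda\Lambda J(g/W,x)\le0\qquad\text{for all }|\zeta|=1,\ \ x,g\in\mathbb C.\tag{9}$$

*Proof.* Fix an integer $\ell\ge2$. To each $(\zeta,x,g)$ with $\zeta^\ell=1$ and $|x|^2+|g|^2=1$, associate the vector with entries
$$\operatorname{Re}(\bar uv),\qquad\operatorname{Re}\big(\bar uv(1-\zeta^j)\big)\ \ (0<j<\ell),\qquad\Lambda J(g/W,x).\tag{10}$$
We claim that the convex hull of these vectors misses the nonnegative orthant. Suppose that some finite convex combination lies in it.

*A slow trajectory.* For each triple in the combination, take $(x_t,g_t)=q^{-t}(x,g)$ and $y_t=x_t-x_{t+1}$. In the outer case, the steady output of the filter is $\Phi(q)g_t$. In the inner case, take $Wx_t$ as the filter input, whose steady output is $y_t$. In both cases, the form $J$ of the pair that $\eta_t$ must connect equals $\rho^{2t}\Lambda J(g/W,x)$.

Form the direct sum of these sequences, scaled by the square roots of the convex weights. It satisfies the condition of Lemma 4.1 at every time. Moreover,
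$$\operatorname{Re}\langle u_t,v_i\rangle=\rho^{t+i}R(t-i),$$
where $R$ is $\ell$-periodic, $R(0)\ge0$ and $R(j)\le R(0)$. So (3) holds with $h_t=\rho^{2t}R(0)/2$. The $x$-component is nonzero, since otherwise $R(0)<0$. Thus $\|x_t\|$ is a positive multiple of $\rho^t$.

*Starting from empty buffers.* A minimal realization of $\Phi$ is controllable. Changing the first $n=\deg\Phi$ filter inputs therefore steers the buffers from zero to their steady values at time $n+1$. In the inner case, also redefine $x_n,\dots,x_1$ backwards from $x_{n+1}$ using the new outputs. Only constraints involving an index in $\{1,\dots,n\}$ can now fail, and their violations are uniformly bounded.

To repair them, take the scalar run $x_t^\circ$ on $\frac h2x^2$ with $\eta_t=1$ and $x_1^\circ=1$. Since $\phi_0\ne0$, the iterate $x^\circ_t$ is a polynomial in $h$ of degree exactly $t-1$. Choose $h\in(\mu,L)$ so that all iterates are distinct and nonzero. They tend to zero because $\rho_*(\Phi)<1$.

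This run satisfies Lemma 4.1 strictly. With $h_t^\circ=u_t^\circ v_t^\circ/2$, it satisfies (3) with slack
$$\tfrac12(h-\mu)(1-h/L)(x_i^\circ-x_t^\circ)^2.$$
These slacks have a positive infimum over the constraints needing repair. The direct sum of this run and a small multiple of the modified trajectory therefore satisfies every constraint. By Lemmas 4.1 and 4.2, it is a run of the algorithm from empty buffers. Its rate is at least $\rho>\rho_*(\Phi)$, a contradiction. This proves the claim.

*Separation and passage to the limit.* Separate the compact convex hull from the orthant. This gives nonnegative weights on (10), summing to one, for which every weighted sum is nonpositive. Thus (9) holds at the $\ell$-th roots of unity for some $\lambda_\ell\in[0,1]$ and
$$M_\ell=1-\lambda_\ell-\sum_{j\ne0}c_{\ell,j}\zeta^j,\qquad c_{\ell,j}\ge0,\qquad\sum_jc_{\ell,j}\le1-\lambda_\ell,$$
with indices in $(-\ell/2,\ell/2]$.

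Pass to a subsequence along which $\lambda_\ell$ and all coefficients converge, and call the limits $\lambda$ and $c_j$. The measures with mass $M_\ell(\zeta)/\ell$ at each root have total variation at most two. Their Fourier coefficients converge, so they converge weakly to the measure with density $M=1-\lambda-\sum c_j\zeta^j$. Testing (9) against nonnegative continuous functions, for fixed $x,g$, proves it for $M$ everywhere by continuity.

Finally, $(u,v)$ ranges over $\mathbb C^2$. If $\lambda=0$, then (9) forces $M\equiv0$, although $\oint M=1$. Hence $\lambda>0$. ∎

We use the Poisson kernel and its conjugate,
$$P_r=\frac{1-r^2}{|1-re^{i\omega}|^2},\qquad Q_r=\frac{2r\sin\omega}{|1-re^{i\omega}|^2}=2\sum_{j\ge1}r^j\sin j\omega.$$

**Lemma 4.8.** The multiplier $M$ has no zero on the unit circle. With $\Delta=\mu/|F|+|F|/L$, it satisfies
$$|\arg M-\arg F|\le\frac\pi2-\theta+C\Delta^{1/4}.\tag{11}$$
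If $0\le r<1$ and $2\mu\le F(r)\le L/2$, then
$$\oint P_r\ln|M|=\ln\lambda+\mathcal O(1)+\begin{cases}2\ln(1-\rho r)-\ln F(r)&\text{(outer)},\\ \ln F(r)&\text{(inner)}.\end{cases}\tag{12}$$

*Proof.* The determinant condition for the quadratic form (9) is
$$\left|M+\frac{\bar M}\kappa+\frac{2\lambda\Lambda}{\bar W}\right|^2\le4\left(\mu\operatorname{Re}M+\lambda\Lambda\cos\theta\right)\left(\frac{\operatorname{Re}M}L+\frac{\lambda\Lambda\cos\theta}{|W|^2}\right).$$
Put $Z=M\bar W/(2\lambda\Lambda)$ and $\sigma=\mu/|W|+|W|/L\ge2/\sqrt\kappa$. Taking square roots gives
$$|1+Z|\le\cos\theta+\sqrt{2\sigma|Z|}+3|Z|/\sqrt\kappa.\tag{13}$$
Comparing the left side with $|Z|-1$ and with $1-|Z|$ yields
$$\frac c{1+\sigma}\le|Z|\le C(1+\sigma).\tag{14}$$
In particular, $M\ne0$.

Since $\operatorname{Re}M\ge0$, we have $|\arg M-\arg F|<3\pi/2$. So (11) needs proof only for small $\Delta$. In that case,
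$$-W=F\,\frac{1-\mu/F}{1-F/L}=F(1+\mathcal O(\Delta)),\qquad\sigma\le3\Delta.\tag{15}$$
By (13) and (14), $|1+Z|\le\cos\theta+C\sqrt\Delta$. Therefore
$$|\arg(M\bar F)|\le\pi/2-\theta+C\sqrt\Delta<\pi/2.$$
The numbers $\arg(M\bar F)$ and $\arg M-\arg F$ are congruent modulo $2\pi$ and differ by less than $2\pi$. They are equal, which proves (11).

For (12), let $S_1=W/(W-\mu)$ and $S_2=L/(L-W)$. By Lemma 4.6, both are analytic on the closed disc, with
$$|S_1|\le\frac C{1+\mu/|W|},\qquad|S_2|\le\frac C{1+|W|/L}.$$
Since $|W/F|=|S_1/S_2|$, inequality (14) gives
$$\big|\ln|Z|\big|+\big|\ln|W/F|\big|\le C-2\ln|S_1S_2|.$$
If $2\mu\le F(r)\le L/2$, the identity in (15) shows that $W(r)\in[-L,-\mu]$. Then $S_1(r)S_2(r)\ge1/4$, and subharmonicity gives $\oint P_r\ln|S_1S_2|\ge-\ln4$. Consequently,
$$\oint P_r\ln|Z|=\mathcal O(1),\qquad\oint P_r\ln|W|=\ln F(r)+\mathcal O(1).$$
Now use $|M|=2\lambda\Lambda|Z|/|W|$ and $\oint P_r\ln|1-\rho\zeta|=\ln(1-\rho r)$. ∎

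**Theorem 4.2.** In either placement, every momentum filter satisfies
$$N(\Phi)\ge c\left(\frac{\kappa}{\ln^8\kappa}\right)^{\gamma}.$$

*Proof.* Put $A=\ln\frac1{1-\rho}$. If $A>\ln\kappa$, then $1/(1-\rho)$ already exceeds the stated bound, so assume $A\le\ln\kappa$. Let $B=\ln^4\kappa$ and $Y=\ln(\kappa/B^2)$.

Since $F(0)=L$ and $F(\rho)=\mu$, there are $0<r_1<r_2<\rho$ such that
$$F(r_1)=L/B,\qquad F(r_2)=\mu B,\qquad\mu B\le F\le L/B\ \text{ on }[r_1,r_2].$$
Put $Q=Q_{r_2}-Q_{r_1}$. We estimate $I=\oint Q(\arg M-\arg F)$ in two ways.

*Upper estimate.* The derivative $\partial_rQ_r=2P_r\sin\omega/|1-re^{i\omega}|^2$ has the sign of $\sin\omega$, and its modulus is at most $2P_r/(1-r)$. In particular,
$$\oint|Q|\le\oint|Q_{r_2}|=\frac2\pi\ln\frac{1+r_2}{1-r_2}\le\frac2\pi(A+\ln2).$$
Since $|\arg F|<\pi$,
$$\Delta^{1/4}\le\sqrt2\operatorname{Re}\left[(\mu/F)^{1/4}+(F/L)^{1/4}\right].$$
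The right side is harmonic, so $\oint P_r\Delta^{1/4}\le3B^{-1/4}$ for $r\in[r_1,r_2]$. Integration in $r$ gives $\oint|Q|\Delta^{1/4}\le6AB^{-1/4}\le6$. By (11),
$$I\le\left(1-\frac{2\theta}\pi\right)A+C.\tag{16}$$

*Lower estimate.* The Taylor series of $\ln F$ has real coefficients, so
$$\oint Q\arg F=\ln F(r_2)-\ln F(r_1)=-Y.$$
For $t>0$,
$$\ln(M+t)=\ln(M_0+t)-\sum_{k\ge1}\frac1k\left(\frac{\sum_jc_j\zeta^j}{M_0+t}\right)^k.\tag{17}$$
As $t\downarrow0$, this converges uniformly to $\ln M$. Hence the nonconstant Fourier coefficients of $\ln M$ have the form $-a_j$ with $a_j\ge0$. Define $\Sigma_\pm=\sum_{j\ge1}a_{\pm j}(r_2^j-r_1^j)\ge0$. Then
$$\oint Q\arg M=\Sigma_--\Sigma_+,\qquad\oint(P_{r_1}-P_{r_2})\ln|M|=\Sigma_++\Sigma_-.$$

In the outer case, (12) gives $\Sigma_++\Sigma_-\le2A-Y+C$. Therefore $\Sigma_--\Sigma_+\ge Y-2A-C$.

In the inner case, (12) gives $\Sigma_++\Sigma_-\ge Y-C$. We use the Baxter–Spitzer identity [24, XVIII.3]: for an integer random walk $X_k$ started at zero, with first positive time $\tau$, and $0\le b,r<1$,
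$$\sum_{k\ge1}\frac{b^k}k\mathbb E[r^{X_k};X_k>0]=-\ln\left(1-\mathbb E[b^\tau r^{X_\tau};\tau<\infty]\right).$$
The right side is at most $-\ln(1-r)$. Apply this to (17), with step probabilities proportional to $c_j$, and let $t\downarrow0$. It gives $\Sigma_+\le A$, which is also true if all $c_j$ vanish. Again $\Sigma_--\Sigma_+\ge Y-2A-C$.

In both cases, $I\ge2Y-2A-C$. Comparison with (16) yields
$$2Y\le\left(3-\frac{2\theta}\pi\right)A+C,$$
that is, $A\ge\gamma Y-C$. Finally, let $\rho\downarrow\rho_*(\Phi)$. ∎

**Corollary 4.1.** For every $K>1$ and either placement, $\inf_\Phi N(\Phi)=\tilde\Theta(\kappa^\gamma)$. In particular, suppose an oracle returns arbitrary vectors with
$$\|\tilde g_t-\nabla f(x_t)\|\le\delta\|\nabla f(x_t)\|,\qquad0<\delta<1.$$
Then the optimal complexity of the methods $x_{t+1}=x_t-(\Phi\tilde g)_t$ is
$$\tilde\Theta\left(\kappa^{2\pi/(3\pi-2\arcsin\delta)}\right).$$

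*Proof.* Combine Theorems 4.1 and 4.2. By the proof of Lemma 4.1, this oracle is the inner placement up to the constant factor $\cos\theta$. ∎

### 4.4. Short memory does not accelerate

**Theorem 4.3.**

(a) For every $\beta$, $\tilde\lambda$ and positive base stepsize, scheme (1) has worst-case rate at least $1-C/\kappa$. This holds already on one-dimensional quadratics.

(b) In either placement, a filter of degree $n\ge1$ satisfies $N(\Phi)\ge\kappa/(Cn)^{Cn}$. Any fixed exponent below one thus requires $\Omega(\ln\kappa/\ln\ln\kappa)$ buffers.

The proof is given in Appendix A.

## 5. Conclusion

Bounded learning rates remove the acceleration of the classical momenta, but power-law memory restores a polynomial part of it for every learning rate rule. The best exponent for linear time-invariant momentum is $2\pi/(3\pi-2\theta)$.

Algorithm 1 uses $\mu$, $L$ and $K$, and its gain is small when $K$ is very large. Theorems 4.1 and 4.3(a) apply to the coordinate-wise learning rates of [1], whereas Theorems 4.2 and 4.3(b) use non-diagonal matrices. We have not determined whether diagonal learning rates, or nonlinear or time-varying momenta, permit a smaller exponent.

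## Appendix A. Proof of Theorem 4.3

*(a)* Write the direction as $\alpha(\vartheta g_t+(1-\vartheta)m_{t-1})$. Here $\alpha>0$ is the base stepsize, $b=1-\beta$, and $\vartheta=1-(1-\tilde\lambda)\beta\in[b,1]$. The case $\vartheta=1$ is gradient descent, for which the claim is classical. Assume $\vartheta<1$ and that the worst-case rate is $r<1$.

For $f=\frac h2x^2$ and $\eta_t=1$, the pair $(x_t,m_{t-1})$ evolves by
$$\begin{pmatrix}1-\vartheta\alpha h&-(1-\vartheta)\alpha\\ bh&1-b\end{pmatrix}.$$
Both off-diagonal entries are nonzero, so the rate of $x_t$ from $(1,0)$ is the spectral radius. The eigenvalues satisfy
$$(1-z_1)+(1-z_2)=b+\vartheta\alpha h,\qquad(1-z_1)(1-z_2)=b\alpha h.$$
Taking $h=L$ and then $h=\mu$ gives
$$\vartheta\alpha L\le4,\qquad1-r\le\min\left\{\frac b2+\frac2\kappa,\ 2\alpha\mu\right\}.\tag{18}$$

We claim that, for a small $\sigma=\sigma(K)$, no $h\in[\mu,L]$ satisfies
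$$b/\sigma^2\le\alpha h\le\sigma^2b/\vartheta^2.\tag{19}$$
Suppose one does. Put $\Omega=\sqrt{\alpha hb}$ and $w_t=\alpha m_{t-1}/\Omega$. Each of $b/\Omega$, $\vartheta\alpha h/\Omega$, $\vartheta$ and $\Omega$ is at most $\sigma$. Hence
$$(x_{t+1},w_{t+1})=(x_t,w_t)+\Omega\left[(-\eta_tw_t,\ x_t)+\mathcal O\big(\sigma\|(x_t,w_t)\|\big)\right].$$
Choose $\eta_t=\sqrt K$ when $x_tw_t<0$, and $\eta_t=1/\sqrt K$ otherwise. Along the field $(-\eta w,x)$, the derivative of $V=(x^2+w^2)^2+c_1xw(x^2-w^2)$ is
$$4(1-\eta)xw(x^2+w^2)+c_1\left(x^4+\eta w^4-3(1+\eta)x^2w^2\right).$$
The first term is at least $8(1-K^{-1/2})x^2w^2$. For small $c_1>0$, the whole expression is thus at least $c(x^2+w^2)^2$. For small $\sigma$, the value of $V$ is then nondecreasing along the iteration, starting from $V(1,0)=1$. But $x_t\to0$ implies $w_t\to0$, a contradiction.

Three cases remain. If $\vartheta>\sigma^2$, then $\alpha L\le4/\sigma^2$. Otherwise the interval (19) is nonempty, and $[\alpha\mu,\alpha L]$ lies on one side of it. Below it, $\alpha L\le1/\sigma^2$. Above it, $b\le\vartheta\alpha\mu\le4/\kappa$. In each case, (18) gives $1-r\le C/\kappa$.

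*(b)* Regard the function $F$ of Lemma 4.6 as a function of $z=(1-\zeta)/(1+\zeta)$. It has at most $2n+2$ zeros and poles, counted with multiplicity, and $|\arg F|\le\pi-c$ for $\operatorname{Re}z\ge0$.

Call $t>0$ exceptional if it is within a factor $C_1n$ of the modulus of a zero or pole. For large $C_1$, factorization shows that on each interval of non-exceptional moduli,
$$F(z)=\text{const}\cdot z^je^{E(z)},\qquad j\in\mathbb Z,\qquad|E|\le c/4.$$
Following the argument from $z=t$ to $z=it$ gives $|j|\pi/2\le\pi-c/2$, so $|j|\le1$.

For all $t>0$, the Schwarz–Pick lemma applied to $\sqrt F$ gives $|d\ln F/d\ln t|\le2$. The exceptional set has logarithmic length at most $4(n+1)\ln(C_1n)$, and its complement has at most $2n+3$ components. Summing the changes of $\ln F$ from $t=(1-\rho)/(1+\rho)$ to $t=1$ gives
$$\ln\kappa\le\ln\frac2{1-\rho}+Cn\ln(Cn).$$
Let $\rho\downarrow\rho_*(\Phi)$. ∎

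## References

[1] Jiang, Y., Liu, J., Xu, D., and Mandic, D. P. (2023). UAdam: Unified Adam-type algorithmic framework for non-convex stochastic optimization. arXiv preprint.

[2] Guo, Z., Xu, Y., Yin, W., Jin, R., and Yang, T. (2021). A novel convergence analysis for algorithms of the Adam family. *Workshop on Optimization for Machine Learning*.

[3] Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184.

[4] Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

[5] Liu, Z., Nguyen, T. D., Ene, A., and Nguyen, H. L. (2023). On the convergence of AdaGrad(Norm) on $\mathbb R^d$: Beyond convexity, non-asymptotic rate and acceleration. *ICLR*.

[6] Kovalev, D. (2025). SGD with adaptive preconditioning: Unified analysis and momentum acceleration. arXiv:2506.23803.

[7] Yu, Y., Chen, L., and Feng, M. (2026). Adam-SHANG: A convergent Adam-type method for stochastic smooth convex optimization. arXiv:2605.12878.

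[8] Vernimmen, P. and Glineur, F. (2025). Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145.

[9] Lessard, L., Recht, B., and Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26.

[10] Cyrus, S., Hu, B., Van Scoy, B., and Lessard, L. (2018). A robust accelerated optimization algorithm for strongly convex functions. *American Control Conference*.

[11] Gannot, O. (2022). A frequency-domain analysis of inexact gradient methods. *Mathematical Programming*, 194.

[12] Kornilov, N., et al. (2023). Intermediate gradient methods with relative inexactness. arXiv preprint.

[13] Vasin, A., et al. (2025). On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv preprint.

[14] Lucas, J., Sun, S., Zemel, R., and Grosse, R. (2019). Aggregated momentum: Stability through passive damping. *ICLR*.

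[15] Pagliardini, M., Ablin, P., and Grangier, D. (2025). The AdEMAMix optimizer: Better, faster, older. *ICLR*.

[16] Bode, H. W. (1945). *Network Analysis and Feedback Amplifier Design*. Van Nostrand.

[17] Yarotsky, D. (2025). Corner gradient descent. arXiv preprint.

[18] Zames, G. and Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6.

[19] Freeman, R. A. (2018). Noncausal Zames–Falb multipliers for tighter estimates of exponential convergence rates. *American Control Conference*.

[20] Megretski, A. and Rantzer, A. (1997). System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 42.

[21] Taylor, A. B., Hendrickx, J. M., and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161.

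[22] Kharitenko, A. and Scherer, C. W. (2024). On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities. *IEEE Transactions on Automatic Control*.

[23] Goujaud, B., Taylor, A., and Dieuleveut, A. (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[24] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley.
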